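\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\E{\mathbb E}
\def\cL{\mathcal L}
\def\bA{\mathbf A} \def\bI{\mathbf I} \def\bS{\mathbf S} \def\bT{\mathbf T}
\def\bV{\mathbf V} \def\bY{\mathbf Y} \def\bZ{\mathbf Z}
\def\bv{\mathbf v} \def\by{\mathbf y}
\def\glb{g_{\mathrm{lb}}} \def\gub{g_{\mathrm{ub}}}

\begin{document}
\title{First-Order Capacity Region of the Symmetric Two-User Gaussian Broadcast Channel with Very Noisy Channel Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the receivers of an additive white Gaussian noise broadcast channel (AWGN-BC) have independent forward noises of equal variance, feedback is known to enlarge the capacity region however noisy it is. In this paper, the size of the enlargement is determined to first order for two users with passive Gaussian feedback. Let the forward noises have unit variance, let the feedback noise variances be $\sigma_1^2$ and $\sigma_2^2$, and put $a=(1+\sigma_1^2)^{-1}+(1+\sigma_2^2)^{-1}$. As $a\to0$, the boundary of the capacity region at power $P$ is, in nats,
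\[
R_1+R_2=\tfrac12\log(1+P)+\big(1+O(a^{1/4})\big)\,\frac a8\,\big(1-e^{-2\min\{R_1,R_2\}}\big),
\]
uniformly in $P$ and along the boundary. A single feedback link is covered as a special case. For every feedback noise level, the same bounds give the two-user feedback gain to within an absolute constant factor. The rates are achieved by a concatenated code that sends the sum of two short codewords and decides only after the feedback which receiver will decode which one. Lastly, we show that one arbitrarily noisy link lowers the minimum energy per bit and, at sufficiently low power, yields a sum-rate above the linear-feedback sum-capacity for noiseless feedback.
\end{abstract}

\section{Introduction}
A feedback link costs power and bandwidth, and it is never free of noise. A designer therefore needs to know how much rate a link of a given quality can buy. In this paper, we study this question for the additive white Gaussian noise broadcast channel (AWGN-BC).

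Feedback coding for the AWGN-BC grew out of the linear scheme of Schalkwijk and Kailath \cite{SK}. Ozarow and Leung \cite{OL} adapted that scheme to two receivers, showed that noiseless feedback enlarges the capacity region, and gave an outer bound. Further schemes appeared in \cite{Kramer,Elia,LQG}, and Bhaskaran \cite{Bhaskaran} obtained a gain from a single noiseless link. The sum-rate of \cite{LQG} was shown in \cite{duality} to be the largest that linear-feedback schemes can achieve on the symmetric channel.

Much less is known when the feedback is noisy. Ahmad, Chance, and Love \cite{ACL}, whose paper is our starting point, used linear feedback schemes as the inner codes of a concatenated code. They proved that the noiseless-feedback rates of such schemes survive a sufficiently small amount of feedback noise. The tolerated amount can be very small: in their two-user example at a forward signal-to-noise ratio (SNR) of $10$, the optimized design gains nothing at a relative feedback noise variance of $10^{-4}$. On the converse side, noisy feedback cannot raise the two-user prelog above one \cite{GLSW}.

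Two lines of work come closest to ours. Following an example of Dueck \cite{Dueck}, Shayevitz and Wigger \cite{SW} and Venkataramanan and Pradhan \cite{VP} derived achievable regions for broadcast channels with generalized feedback, and \cite{VP} found a gain on the symmetric AWGN-BC with one noisy link. Ravi, Pillai, Prabhakaran, and Wigger \cite{Ravi}, extending \cite{PP}, then determined exactly when passive noisy feedback enlarges the two-user region. With unequal forward noise variances, sufficiently noisy feedback is useless. With equal variances, feedback helps at every finite noise level. These results settle whether there is a gain. To our knowledge, they leave its size undetermined, even to first order in the feedback quality.

In this paper, we find that first-order term. Throughout, the forward noises are independent with unit variance, which is what we mean by \emph{symmetric}. Feedback is passive: the transmitter sees the past outputs of receiver $k$ in independent Gaussian noise of variance $\sigma_k^2\in[0,\infty]$. We write $a=(1+\sigma_1^2)^{-1}+(1+\sigma_2^2)^{-1}$.

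We keep the concatenated architecture of \cite{ACL} but use a nonlinear inner code. The transmitter sends the sum of two short codewords, and each receiver can almost decode either of them. The feedback gives a faint indication of which pairing of codewords with receivers will need less additional information, and the transmitter chooses the pairing afterwards. An outer code makes both pairings equally useful for delivering the messages.

Our results are the following:
\begin{itemize}
\item For two users and every power $P$, the capacity region lies between two regions of the form
\[
R_1+R_2\le\tfrac12\log(1+P)+g\big(1-e^{-2\min\{R_1,R_2\}}\big),
\]
with $g=\frac a8(1-13a^{1/4})$ and $g=\frac a8(1+3a)$ (Theorem~\ref{thm:main}). The two coefficients agree to first order as $a\to0$.
\item With two users and two links of noise variance $\sigma^2\to\infty$, the gain in sum-capacity is asymptotic to
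\[
\frac1{4\sigma^2}\Big(1-\frac1{\sqrt{1+P}}\Big)
\]
nats, uniformly in $P$. With one link it is asymptotically half as large. For all noise levels, the two-user gain is within absolute constant factors of $\min\{a,1\}(1-1/\sqrt{1+P})$ (Corollary~\ref{cor:sum}).
\item For two users, the minimum energy per bit is $(1-a/8+o(a))$ times its no-feedback value as $a\to0$, and it is strictly below that value for every $a>0$ (Corollary~\ref{cor:energy}).
\item For $K$ users, we obtain the first-order region when only one receiver feeds back. When all links are equally noisy, we obtain the first-order sum-capacity gain to within a factor of four. At sufficiently low power, any one link of finite noise variance beats the noiseless-feedback sum-rate of \cite{LQG} (Section~\ref{sect:K}).
\end{itemize}

Several ingredients are borrowed. The converse is the bound of \cite{OL,EG} applied after a change of noise correlation in the manner of Sato \cite{Sato}, a device used for noisy feedback in \cite{PP,Ravi}. Sending resolution information in a later block follows \cite{Dueck,SW,VP}. Serving two receivers with one masked packet is familiar from erasure broadcasting \cite{GT}. The two codewords are chosen jointly as in Marton coding \cite{Marton}, and their analysis resembles that of the likelihood encoder \cite{SCP}. The step we have not seen elsewhere is the assignment of codewords to receivers after transmission, which is what meets the converse.

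Section~\ref{sect:framework} gives the channel setup and the outer bound. Section~\ref{sect:concat} presents the concatenated coding scheme, and Section~\ref{sect:inner} constructs its inner code. Section~\ref{sect:main} chooses the parameters and proves the main theorem. Section~\ref{sect:K} treats $K$ users, and Section~\ref{sect:conclusion} concludes.

\section{General Framework for Noisy Feedback}
\label{sect:framework}
In this section, we separate the forward noise into a part that the transmitter learns and a part that it does not. This separation leads to the outer bound.

\subsection{Channel Setup}
The transmitter has independent uniform messages $W_1,\dots,W_K$, one for each receiver. At time $\ell\in\{1,\dots,n\}$, receiver $k$ observes
\[
Y_k[\ell]=X[\ell]+Z_k[\ell],\qquad Z_k[\ell]\sim\mathcal N(0,1).
\]
The transmitter then observes $Y_k[\ell]+N_k[\ell]$, where $N_k[\ell]\sim\mathcal N(0,\sigma_k^2)$. The value $\sigma_k^2=\infty$ means that link $k$ is absent. All noise variables are independent of each other and of the messages.

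The input $X[\ell]$ may depend on the messages, on the earlier feedback, and on private randomness, subject to $\E\sum_\ell X[\ell]^2\le nP$ with $P>0$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability, and $C_\Sigma(P)$ is the sum-capacity. Logarithms are natural, and $C(x)=\frac12\log(1+x)$. Without feedback, $\mathcal C$ is given by $\sum_kR_k\le C(P)$.

Put $a_k=1/(1+\sigma_k^2)$ and $A_k[\ell]=a_k(Z_k[\ell]+N_k[\ell])$, with $A_k[\ell]=0$ for an absent link. Then
\begin{equation}
\label{eq:split}
Z_k[\ell]=A_k[\ell]+Z_k'[\ell],
\end{equation}
where the two terms are independent Gaussian variables of variances $a_k$ and $1-a_k$. The transmitter knows its own input, so observing the feedback is equivalent to observing the $A_k[\ell]$. The sequences $Z_k'$ are independent of everything available to the transmitter.

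Until Section~\ref{sect:K} we take $K=2$. We put $a=a_1+a_2$ and define, for $g\ge0$,
\[
\mathcal R(P,g)=\Big\{(R_1,R_2)\in[0,\infty)^2:\ R_1+R_2\le C(P)+g\big(1-e^{-2\min\{R_1,R_2\}}\big)\Big\}.
\]

\subsection{An Outer Bound on the Capacity Region}
The joint law of $Z_1'$ and $Z_2'$ affects neither receiver's error probability. We may therefore make them fully correlated before applying the argument of \cite{OL,EG}.

\begin{lemma}
\label{lem:outer}
Let $d=\frac12\big(1-\sqrt{(1-a_1)(1-a_2)}\big)$. Then $\mathcal C\subseteq\mathcal R\big(P,\tfrac12d(1+d)\big)$.
\end{lemma}
\begin{IEEEproof}
Replace $Z_k'[\ell]$ by $\sqrt{1-a_k}\,G[\ell]$, where $G$ is a single independent sequence of i.i.d.\ standard Gaussian variables. The law of $(W_k,Y_k^n)$ is unchanged for each $k$. In the new channel, $\bar Z=(Z_1+Z_2)/2$ and $D=(Z_2-Z_1)/2$ are independent, with variances $1-d$ and $d$. With $\bar Y=X+\bar Z$, we have $Y_1=\bar Y-D$ and $Y_2=\bar Y+D$.

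Let $U_\ell=(W_2,\bar Y^{\ell-1},D^{\ell-1})$, and define $r_n$ by
\[
\frac1n\sum_\ell h(\bar Y[\ell]\mid U_\ell)=r_n+\tfrac12\log\big(2\pi e(1-d)\big).
\]
The pair $(\bar Z[\ell],D[\ell])$ is independent of $(W_1,U_\ell,X[\ell])$. Fano's inequality therefore gives
\begin{align*}
nR_1-o(n)&\le I(W_1;\bar Y^n,D^n\mid W_2)=\sum_\ell I(W_1;\bar Y[\ell]\mid U_\ell)\le nr_n,\\
nR_2-o(n)&\le I(W_2;Y_2^n)\le\tfrac n2\log\big(2\pi e(1+P)\big)-\sum_\ell h(Y_2[\ell]\mid U_\ell).
\end{align*}
The conditional entropy power inequality \cite{EK} states that
$e^{2h(F+F'|U)}\ge e^{2h(F|U)}+e^{2h(F'|U)}$
for real variables $F,F'$ that are independent given $U$. Apply it to $\bar Y+D$ at a uniformly random time $\ell$, conditioning on $(\ell,U_\ell)$. This gives
\[
\frac1n\sum_\ell h(Y_2[\ell]\mid U_\ell)\ge\tfrac12\log\Big(2\pi e\big[(1-d)e^{2r_n}+d\big]\Big).
\]
Letting $n\to\infty$, we obtain $R_2\le C(P)-\frac12\log[(1-d)e^{2R_1}+d]$, that is,
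\[
R_1+R_2\le C(P)-\tfrac12\log\big[1-d(1-e^{-2R_1})\big].
\]
The same bound holds with the users exchanged. The lemma follows because $d\le\frac12$ and $-\log(1-x)\le x(1+x)$ on $[0,\frac12]$.
\end{IEEEproof}

\section{Concatenated Coding with Delayed Assignment}
\label{sect:concat}
The transmitted signal is the sum of two layers. The \emph{common layer} is an open-loop code that both receivers decode and subtract. The \emph{share layer} has power $t$ and consists of repeated uses of an inner code. It leaves each receiver with one element of a finite group, which we call a \emph{share}. The transmitter does not control either share, but it does control their sum. This is enough for one common packet to deliver two independent messages.

\begin{definition}
An \emph{inner code} of blocklength $L$, list size $M$, and power $t$ consists of the following.
\begin{enumerate}
\item A random triple $(\cL,J_+,J_-)$, independent of the channel noises. Here $\cL$ is a pair of lists $\bv_b(1),\dots,\bv_b(M)\in\mathbb R^L$, indexed by $b=\pm1$, and $J_\pm\in\{1,\dots,M\}$. The transmitted vector $\bT=\bv_+(J_+)+\bv_-(J_-)$ satisfies $\E\|\bT\|^2=Lt$.
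\item A randomized rule that produces a sign $B$ from $(\cL,J_+,J_-,\bA_1,\bA_2)$, where $\bA_k$ collects the $L$ values of $A_k$. Receiver 1 is assigned the index $J_B$, and receiver 2 is assigned $J_{-B}$.
\end{enumerate}
\end{definition}

With $\bY_k=\bT+\bZ_k$, an inner code is described by four numbers:
\begin{align*}
H_0&=H(J_+,J_-\mid\cL), & H_1&=H(J_B\mid\cL,B,\bY_1),\\
H_2&=H(J_{-B}\mid\cL,B,\bY_2), & H_3&=\log2-H(B\mid\cL,J_+,J_-,\bA_1,\bA_2).
\end{align*}
The first limits the size of the group. The next two are the information that the receivers lack about their indices. The last is the cost of announcing the assignment.

\begin{theorem}
\label{thm:concat}
Fix an inner code and a number $r$ with $0<r\le H_0/L$. Every rate pair with $\min\{R_1,R_2\}\ge r$ and
\begin{equation}
\label{eq:concat}
R_1+R_2<C(P)-C(t)+r-\frac{H_1+H_2+H_3}{L}
\end{equation}
belongs to $\mathcal C$.
\end{theorem}
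\begin{IEEEproof}
The hypotheses force $t<P$. After decreasing $r$ slightly, we can choose $\delta\in(0,P-t)$ such that $Lr<H_0-\delta$ and
\begin{equation}
\label{eq:commonrate}
R_1+R_2-r+\frac{H_1+H_2+H_3+6\delta}{L}<C\Big(\frac{P-t-\delta}{1+t}\Big).
\end{equation}
A \emph{frame} consists of $m$ inner blocks, or $n=mL$ channel uses. All limits below are as $m\to\infty$. Let $Q=\lceil e^{nr}\rceil$. In each frame, the new message of user $k$ is a pair $(\theta_k,W_k')$, where $\theta_k\in\mathbb Z_Q$ and $W_k'$ takes $\lceil e^{n(R_k-r)}\rceil$ values.

For each frame, the following objects are drawn independently and revealed to all terminals:
\begin{itemize}
\item i.i.d.\ copies $\cL_1,\dots,\cL_m$ of $\cL$;
\item i.i.d.\ uniform labels $\xi_i(b,j)\in\mathbb Z_Q$, for $i\le m$, $b=\pm1$, and $j\le M$;
\item a table of $\lceil e^{m(H_3+2\delta)}\rceil$ i.i.d.\ uniform strings in $\{\pm1\}^m$;
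\item for $k=1,2$, a uniform random binning of $\{1,\dots,M\}^m$ into $\lceil e^{m(H_k+2\delta)}\rceil$ bins;
\item a common-layer codebook with i.i.d.\ $\mathcal N(0,P-t-\delta)$ entries.
\end{itemize}
The \emph{ideal law} is the law under which the $m$ blocks, with their indices, noises, and signs, are independent uses of the inner code.

\emph{Step 1: choosing the indices.} For an index sequence $\mathbf j=(j_{i,+},j_{i,-})_{i\le m}$, let
\[
\Phi(\mathbf j)=\sum_{i=1}^m\big[\xi_i(+1,j_{i,+})+\xi_i(-1,j_{i,-})\big]\in\mathbb Z_Q,
\]
and let $p(\mathbf j)$ be its ideal probability given the lists. The transmitter draws $\mathbf J$ from $p$ conditioned on $\Phi(\mathbf J)=\theta_2-\theta_1$. If that event has probability zero, it chooses $\mathbf J$ arbitrarily.

We compare this with the ideal law by the leftover hashing argument \cite{ILL,YAG}. Let $\mathcal G=\{\mathbf j:p(\mathbf j)\le e^{-m(H_0-\delta)}\}$. By the law of large numbers, $\E\,p(\mathcal G^c)\to0$. If $\mathbf j\ne\mathbf j'$, some label occurs exactly once in $\Phi(\mathbf j)$ and not in $\Phi(\mathbf j')$. The values of $\Phi$ are thus uniform and pairwise independent. Given the lists, the sum $\sum_{\mathbf j\in\mathcal G}p(\mathbf j)1\{\Phi(\mathbf j)=\theta\}$ therefore has mean $p(\mathcal G)/Q$ and variance at most $e^{-m(H_0-\delta)}/Q$. Hence
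\[
\E\sum_{\theta\in\mathbb Z_Q}\Big|p\big(\Phi^{-1}(\theta)\big)-\frac1Q\Big|
\le\sqrt{Qe^{-m(H_0-\delta)}}+2\,\E\,p(\mathcal G^c)\to0.
\]
The difference $\theta_2-\theta_1$ is uniform and independent of the lists and labels. It follows that $\Phi(\mathbf J)=\theta_2-\theta_1$ with probability tending to one, and that the joint law of the lists and $\mathbf J$ is within $o(1)$ of the ideal law in total variation.

\emph{Step 2: transmission.} The transmitter sends $(\bT_1,\dots,\bT_m)$ plus the common-layer codeword of the packet formed in the previous frame. The first frame uses a fixed packet. The whole input of a frame is determined before the frame begins, so it is independent of the noises of that frame.

\emph{Step 3: choosing the signs.} After the frame, the transmitter uses rejection sampling, as in \cite{HJMR}. Let $w(\mathbf b)$ be $2^m$ times the ideal probability of the sign string $\mathbf b$ given the lists, the indices, and the feedback. Put $\tau=e^{m(H_3+\delta)}$. The transmitter scans the table, accepting $\mathbf b$ with probability $w(\mathbf b)/\tau$ if $w(\mathbf b)\le\tau$ and rejecting it otherwise. It takes the first accepted string as $\mathbf B$, or the first string of the table if none is accepted.

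Let $\pi_m$ be the ideal conditional probability of $\{w\le\tau\}$. Under the ideal law, $\log w$ is a sum of $m$ i.i.d.\ terms of mean $H_3$, so $\pi_m\to1$ in probability. Each trial succeeds with probability $\pi_m/\tau$, so all trials fail with probability at most $\exp(-\pi_me^{m\delta})$. An accepted string has the ideal law conditioned on $\{w\le\tau\}$. Consequently, the lists, indices, noises, and signs are jointly within $o(1)$ of the ideal law.

\emph{Step 4: forming the packet.} Define the shares
\[
\Phi_1=\sum_i\xi_i(B_i,J_{i,B_i}),\qquad\Phi_2=\sum_i\xi_i(-B_i,J_{i,-B_i}).
\]
Whatever the signs are, $\Phi_1+\Phi_2=\Phi(\mathbf J)$. Put $\mu=\theta_1+\Phi_1$. If Step 1 succeeded, then
\begin{equation}
\label{eq:mask}
\theta_1=\mu-\Phi_1,\qquad\theta_2=\mu+\Phi_2.
\end{equation}
The packet for the next frame contains $\mu$, $W_1'$, $W_2'$, the position of $\mathbf B$ in the table, and the bin indices of $(J_{i,B_i})_i$ and $(J_{i,-B_i})_i$. Its rate tends to the left side of \eqref{eq:commonrate}.

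\emph{Step 5: decoding the common layer.} The disturbance $(\bT_i+\bZ_{k,i})_i$ is independent of the common-layer codebook and of the packet being sent. By Step 1, we may replace it by an i.i.d.\ sequence at a cost of $o(1)$ in error probability. This gives a memoryless additive channel on $\mathbb R^L$ whose noise has second moment $L(1+t)$. For a Gaussian input, white Gaussian noise minimizes the mutual information under this constraint. The mutual information per block is thus at least $L$ times the right side of \eqref{eq:commonrate}. By the random coding theorem, both receivers decode the packet with vanishing error probability. The law of the packet is immaterial, by the symmetry of the random codebook.

\emph{Step 6: decoding the messages.} After subtracting the common layer and decoding the next packet, receiver $k$ knows $(\cL_i,B_i,\bY_{k,i})_i$ and its bin index. It considers the candidates for its assigned index sequence whose ideal conditional probability, given $(\cL_i,B_i,\bY_{k,i})_i$, is at least $e^{-m(H_k+\delta)}$. There are at most $e^{m(H_k+\delta)}$ of them. By Step 3 and the law of large numbers, they include the true sequence with probability tending to one. As in \cite{SlepianWolf}, another candidate shares its bin with probability at most $e^{-m\delta}$. Receiver $k$ thus recovers its indices, computes $\Phi_k$, and obtains $\theta_k$ from \eqref{eq:mask}.

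Finally, use $F$ frames followed by one frame with dummy messages. For fixed $F$, the total error probability tends to zero. The energy per symbol in each frame tends to $P-\delta$ in probability. Sending zeros in any frame whose energy would exceed $nP$ therefore adds $o(1)$ to the error probability and makes the power constraint hold surely. We can then fix a realization of all the randomness in the code whose error probability is at most the average. Letting $F\to\infty$ removes the rate factor $F/(F+1)$.
\end{IEEEproof}

\section{An Inner Code for the Symmetric AWGN-BC with Feedback}
\label{sect:inner}
The gain we are after is of order $a$, so the inner code must lose much less than that when the feedback is ignored. We arrange this by planting a jointly Gaussian pair in two random lists.

Fix $t>0$ and positive integers $L$ and $M$, and put
\[
\kappa=\frac t{1+t},\qquad s=\frac{t+\kappa}4.
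\]
Let $\bT\sim\mathcal N(0,t\bI)$ and $\bS\sim\mathcal N(0,\kappa\bI)$ be independent vectors in $\mathbb R^L$, and let
\[
\bV_+=\frac{\bT+\bS}2,\qquad\bV_-=\frac{\bT-\bS}2.
\]
Each of $\bV_\pm$ has law $\mathcal N(0,s\bI)$. Draw $J_+$ and $J_-$ uniformly, independently of each other and of $(\bT,\bS)$, and set $\bv_b(J_b)=\bV_b$. Fill the other $2(M-1)$ list entries with independent $\mathcal N(0,s\bI)$ vectors. The assignment rule is
\begin{equation}
\label{eq:rule}
\Pr\{B=b\mid\cL,J_+,J_-,\bA_1,\bA_2\}=\frac{e^{b\omega}}{2\cosh\omega},\qquad
\omega=\tfrac12\,\bS^T(\bA_1-\bA_2).
\end{equation}
This rule is admissible because $\bS=\bv_+(J_+)-\bv_-(J_-)$.

\subsection{Decoupling the Two Codewords}
The variance of $\bS$ is chosen so that the two codewords become independent once a channel output is known. Let $\imath(\bv,\by)=\log[p(\bv\mid\by)/p(\bv)]$ be the information density of $(\bV_b,\bY_k)$, which is the same function for every fixed $b$ and $k$. Put
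\[
I_0=L\,C(t/2),\qquad\Delta=\log M-I_0.
\]

\begin{lemma}
\label{lem:gauss}
For fixed $b$ and $k$, the following hold.
\begin{enumerate}
\item $I(\bV_b;\bY_k)=I_0$ and $I(\bV_+;\bV_-)=2I_0-LC(t)$.
\item $\imath(\bv,\by)=\psi(\bv)+\bv^T\by-\kappa\|\by\|^2/4$ for some function $\psi$.
\item $\E\exp\{\lambda(\imath(\bV_b,\bY_k)-I_0)\}\le e^{\lambda^2L\kappa}$ for $0<\lambda\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $\bY_k$, the vectors $\bT$ and $\bS$ are independent with laws $\mathcal N(\kappa\bY_k,\kappa\bI)$ and $\mathcal N(0,\kappa\bI)$. Thus $\bV_+$ and $\bV_-$ are conditionally independent, each with law $\mathcal N(\kappa\bY_k/2,\kappa\bI/2)$. Expanding this density gives 2).

Since $2s/\kappa=1+t/2$, we have $I(\bV_b;\bY_k)=I_0$. Conditional independence gives
\[
LC(t)=I(\bV_+,\bV_-;\bY_k)=2I_0-I(\bV_+;\bV_-),
\]
which completes 1).

Each coordinate $(V,Y)$ contributes $(G_1^2-G_2^2)/2$ to $\imath-I_0$, where $G_1=V/\sqrt s$ and $G_2=(V-\kappa Y/2)/\sqrt{\kappa/2}$. These are standard Gaussian variables with squared correlation $\kappa/(2s)$. Factoring the difference of squares shows that the contribution has the law of $\rho GG'$, where $G$ and $G'$ are independent standard Gaussian variables and
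\[
\rho^2=1-\frac{\kappa}{2s}=\frac t{2+t}\le\kappa.
\]
The expectation in 3) is therefore $(1-\lambda^2\rho^2)^{-L/2}$. The bound follows from $-\log(1-x)\le2x$ on $[0,\frac12]$.
\end{IEEEproof}

\begin{lemma}
\label{lem:H0}
$H_0\ge LC(t)+2\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $P^0$ be the law of two lists whose entries are all i.i.d.\ $\mathcal N(0,s\bI)$. Given $(J_+,J_-)$, the law of $\cL$ differs from $P^0$ only through the dependence between the two planted entries. Its relative entropy with respect to $P^0$ is thus $I(\bV_+;\bV_-)$. It follows that $I(J_+,J_-;\cL)\le I(\bV_+;\bV_-)$. Lemma~\ref{lem:gauss} now gives $H_0\ge2\log M-2I_0+LC(t)$.
\end{IEEEproof}

\subsection{Gain from the Delayed Assignment}
The next lemma shows that the excess list size $2\Delta$ reappears as overhead, so it cancels in \eqref{eq:concat}. What remains is a feedback gain and an error term, given respectively in terms of
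\[
\Gamma=\E\log\cosh\omega,\qquad\eta=\E\log\Big(1+\frac{e^{\imath(\bV_+,\bY_1)}}M\Big).
\]

\begin{lemma}
\label{lem:overhead}
$H_1+H_2+H_3\le2\Delta-\Gamma+4\eta$.
\end{lemma}
\begin{IEEEproof}
Given $(\cL,B,\bY_1)$, let $q$ be the probability mass function on $\{1,\dots,M\}$ proportional to $e^{\imath(\bv_B(j),\bY_1)}$. Entropy is at most cross-entropy, so
\[
H_1\le-\E\log q(J_B)=\E\log\Big(1+e^{-\imath(\bV_B,\bY_1)}\sum_{j\ne J_B}e^{\imath(\bv_B(j),\bY_1)}\Big).
\]
The rule \eqref{eq:rule} does not involve the unplanted entries. They are therefore independent of $(J_+,J_-,\bV_+,\bV_-,B,\bY_1)$, and given these variables each term of the sum has mean one. By Jensen's inequality,
\[
H_1\le\E\log\big(1+Me^{-\imath(\bV_B,\bY_1)}\big)
=\log M-\E\,\imath(\bV_B,\bY_1)+\E\log\Big(1+\frac{e^{\imath(\bV_B,\bY_1)}}M\Big).
\]
The last logarithm is nonnegative for either sign, so it is at most the sum of its values for the two fixed signs. Its mean is thus at most $2\eta$. The same argument applies to $H_2$, and we obtain
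\begin{equation}
\label{eq:H12}
H_1+H_2\le2\log M-\E\big[\imath(\bV_B,\bY_1)+\imath(\bV_{-B},\bY_2)\big]+4\eta.
\end{equation}
By part 2) of Lemma~\ref{lem:gauss},
\[
\imath(\bV_B,\bY_1)+\imath(\bV_{-B},\bY_2)
=\imath(\bV_+,\bY_1)+\imath(\bV_-,\bY_2)+\frac{B-1}2\,\bS^T(\bZ_1-\bZ_2).
\]
Now use \eqref{eq:split}. The vectors $\bZ_k'$ are centered and independent of $(B,\bS)$, and $\E\,\omega=0$. The expectation in \eqref{eq:H12} therefore equals $2I_0+\E[B\omega]$. On the other hand, \eqref{eq:rule} gives $H_3=\E[B\omega]-\Gamma$. Adding this to \eqref{eq:H12} proves the lemma.
\end{IEEEproof}

\begin{lemma}
\label{lem:estimates}
For $0<\lambda\le\frac12$,
\[
\Gamma\ge\frac{aL\kappa}8\Big(1-\frac{a\kappa(L+2)}8\Big),\qquad
\eta\le\frac1\lambda\,e^{-\lambda\Delta+\lambda^2L\kappa}.
\]
\end{lemma}
\begin{IEEEproof}
Given $\bS$, the variable $\omega$ is centered Gaussian with variance $a\|\bS\|^2/4$. Hence $\E\,\omega^2=aL\kappa/4$ and $\E\,\omega^4=3a^2\kappa^2L(L+2)/16$. The first bound follows from $\log\cosh x\ge x^2/2-x^4/12$, which holds for all real $x$. The second follows from $\log(1+x)\le x^\lambda/\lambda$ for $x\ge0$ and part 3) of Lemma~\ref{lem:gauss}.
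\end{IEEEproof}

\section{Capacity of the Symmetric AWGN-BC with Noisy Feedback}
\label{sect:main}
We now place the inner code of Section~\ref{sect:inner} in the scheme of Section~\ref{sect:concat}. Suppose that $\Delta\ge0$, and take $r=C(t)+2\Delta/L$ in Theorem~\ref{thm:concat}. By Lemmas~\ref{lem:H0} and~\ref{lem:overhead}, a rate pair belongs to $\mathcal C$ whenever
\begin{equation}
\label{eq:ach}
\min\{R_1,R_2\}\ge C(t)+\frac{2\Delta}L
\qquad\text{and}\qquad
R_1+R_2<C(P)+\frac{\Gamma-4\eta}L.
\end{equation}

\subsection{Choice of the Inner Code Blocklength}
The inner code must be long enough that $\eta$ is negligible while $\Delta$ is a small fraction of $L\kappa$. It must also be short enough that $\omega$ stays in the range where $\log\cosh$ is nearly quadratic. Both requirements concern the product $L\kappa$ only, which is why the result will be uniform in the power.

\begin{lemma}
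\label{lem:param}
Let $a>0$, $0<\lambda\le\frac12$, and $\nu\ge1/\lambda$. Put
\begin{equation}
\label{eq:g}
g=\frac a{8(1+12\lambda)}\Big(1-\frac{a(\nu+3)}8-\frac{32\,e^{-\lambda^2\nu}}{\lambda a\nu}\Big).
\end{equation}
If $g>0$, then $\mathcal R(P,g)\subseteq\mathcal C$ for every $P>0$.
\end{lemma}
\begin{IEEEproof}
Take $(R_1,R_2)\in\mathcal R(P,g)$, and let $R=\min\{R_1,R_2\}$. If $R=0$, no feedback is needed. Assume that $R>0$. Since $1-e^{-2R}$ is concave and vanishes at zero, scaling the pair by any factor in $(0,1)$ makes its defining inequality strict. As $\mathcal C$ is closed, we may assume that the inequality is strict.

Choose $t$, $L$, and $M$ by
\[
C(t)=\frac R{1+12\lambda},\qquad L=\lceil\nu/\kappa\rceil,\qquad M=\big\lceil e^{I_0+2\lambda L\kappa}\big\rceil.
\]
Then $\nu\le L\kappa\le\nu+1$. Since $\lambda L\kappa\ge1>\log2$, we also have $2\lambda L\kappa\le\Delta\le3\lambda L\kappa$. Using $\kappa\le2C(t)$, we get
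\[
C(t)+\frac{2\Delta}L\le C(t)+6\lambda\kappa\le R,
\]
which is the first condition in \eqref{eq:ach}.

Lemma~\ref{lem:estimates} gives $\eta\le e^{-\lambda^2\nu}/\lambda$, and then
\[
\frac{\Gamma-4\eta}L\ge\frac{a\kappa}8\Big(1-\frac{a(\nu+3)}8-\frac{32\,e^{-\lambda^2\nu}}{\lambda a\nu}\Big)=g\,(1+12\lambda)\,\kappa.
\]
By concavity, $\kappa=1-e^{-2R/(1+12\lambda)}\ge(1-e^{-2R})/(1+12\lambda)$. The second condition in \eqref{eq:ach} follows.
\end{IEEEproof}

\subsection{Capacity Region for Large Feedback Noise Level}
Two choices of $\lambda$ and $\nu$ now give the main result. The first is sharp as $a\to0$, and the second covers every noise level.

\begin{theorem}
\label{thm:main}
Consider the two-user AWGN-BC with independent unit-variance forward noises and passive feedback with noise variances $\sigma_1^2,\sigma_2^2\in[0,\infty]$. Let $a=(1+\sigma_1^2)^{-1}+(1+\sigma_2^2)^{-1}$, and put
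\begin{align*}
\glb&=\max\Big\{\frac a8\big(1-13a^{1/4}\big),\ \frac{\min\{a,1/6\}}{150}\Big\},\\
\gub&=\min\Big\{\frac a8(1+3a),\ \frac38\min\{a,1\}\Big\}.
\end{align*}
Then, for every $P>0$,
\[
\mathcal R(P,\glb)\subseteq\mathcal C\subseteq\mathcal R(P,\gub).
\]
Neither coefficient depends on $P$, and both equal $\frac a8(1+O(a^{1/4}))$ as $a\to0$.
\end{theorem}
\begin{IEEEproof}
For the outer bound, take $d$ from Lemma~\ref{lem:outer}. Since $\sqrt{(1-a_1)(1-a_2)}\ge1-\max\{a_1,a_2\}$, we have $d\le\frac12\min\{a,1\}$. Thus $\frac12d(1+d)\le\frac38\min\{a,1\}$. Also $4d(1-d)=a-a_1a_2\le a$, so $d\le a/4+d^2\le a(1+a)/4$. As $a\le2$,
\[
\tfrac12d(1+d)\le\frac a8(1+a)\Big(1+\frac a2\Big)\le\frac a8(1+3a).
\]

For the inner bound, the case $a=0$ is time division, so let $a>0$. The first term of $\glb$ matters only when $a^{1/4}<1/13$. In that case, take $\lambda=a^{1/4}$ and $\nu=\lambda^{-3}$ in Lemma~\ref{lem:param}. The two subtracted terms in \eqref{eq:g} are
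\[
\frac{\lambda+3\lambda^4}8\le\frac\lambda2
\qquad\text{and}\qquad
\lambda\cdot32\lambda^{-3}e^{-1/\lambda}\le\frac\lambda2.
\]
The second estimate holds because $32x^3e^{-x}$ decreases for $x\ge3$ and is below $0.16$ at $x=13$. Therefore
\[
g\ge\frac a8\cdot\frac{1-\lambda}{1+12\lambda}\ge\frac a8(1-13\lambda).
\]

For the second term of $\glb$, first let $a\le1/6$, and take $\lambda=\frac12$ and $\nu=4/a$. Then
\[
g=\frac a{56}\Big(\frac12-\frac{3a}8-16e^{-1/a}\Big)\ge\frac{0.39\,a}{56}\ge\frac a{150}.
\]
If $a>1/6$, the transmitter adds independent Gaussian noise to its feedback so as to reduce $a$ to $1/6$.
\end{IEEEproof}

\begin{remark}
Suppose that the forward noises instead have variances $v_1\le v_2$. By \cite[Theorem 1]{Ravi}, feedback leaves the region unchanged if and only if $v_2/v_1\ge(1+v_1/\sigma_1^2)(1+v_2/\sigma_2^2)$. For fixed $v_1<v_2$, the gain is thus zero once both links are noisy enough. Theorem~\ref{thm:main} settles the remaining case $v_1=v_2$. The two results together give the first-order effect of weak passive feedback on every two-user AWGN-BC with independent noises.
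\end{remark}

\begin{remark}
The constants are not optimized. The first term of $\glb$ is positive only for $a<13^{-4}$, and its role is to identify the limit. At a given noise level, \eqref{eq:ach} can be evaluated directly.
\end{remark}

\subsection{Sum-Capacity Versus Feedback Noise Level}
The dependence of the sum-capacity gain on the power is described by
\[
u(P)=1-e^{-C(P)}=1-\frac1{\sqrt{1+P}}.
\]

\begin{corollary}
\label{cor:sum}
For the channel of Theorem~\ref{thm:main} and every $P>0$,
\begin{equation}
\label{eq:sum}
\glb\,u(P)\le C_\Sigma(P)-C(P)\le\frac{\gub}{1-\gub}\,u(P).
\end{equation}
The gain is therefore $(1+O(a^{1/4}))\,a\,u(P)/8$ as $a\to0$, uniformly in $P$. For all $a$, it lies between $\frac1{900}\min\{a,1\}\,u(P)$ and $\frac35\min\{a,1\}\,u(P)$.
\end{corollary}
\begin{IEEEproof}
The pair with equal rates and sum $C(P)+\glb u(P)$ lies in $\mathcal R(P,\glb)$. Conversely, suppose that a pair in $\mathcal C$ has sum $C(P)+x$ with $x\ge0$. Twice its smaller rate is at most this sum, so
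\[
x\le\gub\big(1-e^{-C(P)-x}\big)\le\gub\big(u(P)+x\big).
\]
This proves \eqref{eq:sum}. The other claims follow from the definitions of $\glb$ and $\gub$, noting that $\gub\le3/8$.
\end{IEEEproof}

Because \eqref{eq:sum} is uniform in $P$, it also governs the wideband limit. The minimum energy per bit, counting the bits of both users, is
\[
(E_b/N_0)_{\min}=\inf_{P>0}\frac{P\log2}{2\,C_\Sigma(P)}.
\]
Without feedback it equals $\log2$, or $-1.59$ dB.

\begin{corollary}
\label{cor:energy}
For the channel of Theorem~\ref{thm:main},
\[
(1-\gub)\log2\le(E_b/N_0)_{\min}\le\frac{\log2}{1+\glb}.
\]
It is thus below $\log2$ whenever $a>0$, and it equals $(1-a/8+o(a))\log2$ as $a\to0$.
\end{corollary}
\begin{IEEEproof}
Both $C(P)$ and $u(P)$ are at most $P/2$, and both are asymptotic to $P/2$ as $P\to0$. Substitute these facts in \eqref{eq:sum}.
\end{IEEEproof}

\section{The $K$-User AWGN-BC with One or More Noisy Feedback Links}
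\label{sect:K}
In this section, $K\ge2$ is arbitrary and the forward noises remain independent with unit variance. The numbers $a$, $\glb$, and $\gub$ are computed from receivers 1 and 2. The lower bound in \eqref{eq:sum} remains valid, since the transmitter may serve only those two receivers.

\subsection{One Feedback Link}
With a single link, the setting studied for two users in \cite{ACL,Bhaskaran,VP}, the first-order region can be found for every $K$.

\begin{corollary}
Suppose that only receiver 1 has a feedback link, so that $a=1/(1+\sigma_1^2)$. A nonnegative tuple $(R_1,\dots,R_K)$ lies in the capacity region if $(R_1,R_2+\dots+R_K)\in\mathcal R(P,\glb)$, and only if this pair lies in $\mathcal R(P,\gub)$.
\end{corollary}
\begin{IEEEproof}
The joint law of the messages and $Y_k^n$ is the same for all $k\ge2$. Each of these receivers can therefore run the decoder of any other with the same error probability. They are thus equivalent to one receiver that wants $(W_2,\dots,W_K)$, and Theorem~\ref{thm:main} applies.
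\end{IEEEproof}

\subsection{Equally Noisy Feedback Links}
When every receiver feeds back, a bound of Sato's type \cite{Sato} shows that additional users cannot change the order of the gain as the feedback noise grows.

\begin{corollary}
Suppose that $\sigma_k^2=\sigma^2\in(0,\infty)$ for all $k$. Then, for all $K\ge2$ and $P>0$,
\[
\glb\,u(P)\le C_\Sigma(P)-C(P)\le\frac{u(P)}{\sigma^2},
\]
where $\glb=(1+o(1))/(4\sigma^2)$ as $\sigma^2\to\infty$.
\end{corollary}
\begin{IEEEproof}
Only the upper bound remains. Replace all the sequences $Z_k'$ by one sequence $Z'$ of variance $\sigma^2/(1+\sigma^2)$. This changes no receiver's error probability. With $Y_0=X+Z'$, we have $Y_k=Y_0+A_k$. All the messages and all the sequences $A_k^n$ are mutually independent, so
\[
\sum_kI(W_k;Y_k^n)\le\sum_kI(W_k,A_k^n;Y_0^n)\le I\big((W_k,A_k^n)_{k\le K};Y_0^n\big)\le h(Y_0^n)-h(Z'^{\,n}).
\]
The last step uses the independence of $Z'^{\,n}$ from the input, the messages, and the $A_k^n$. By Fano's inequality, $C_\Sigma(P)\le C(P+P/\sigma^2)$. Hence
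\[
C_\Sigma(P)-C(P)\le\frac{P}{2\sigma^2(1+P)}=\frac{u(P)\,(2-u(P))}{2\sigma^2}\le\frac{u(P)}{\sigma^2}.
\]
\end{IEEEproof}

\subsection{Comparison with Linear Feedback Coding}
Let $\phi\in[1,K]$ solve
\begin{equation}
\label{eq:phi}
(1+P\phi)^{K-1}=\Big[1+\frac PK\,\phi(K-\phi)\Big]^K.
\end{equation}
The sum-rate $C(P\phi)$ is achieved in \cite{LQG}, and it is the linear-feedback sum-capacity with noiseless feedback from all receivers \cite{duality}. It is also the sum-rate that the concatenated code of \cite{ACL} approaches as the feedback noise vanishes. At low power it can be exceeded at any finite feedback noise level.

\begin{corollary}
If $a>0$ and $0<P<\glb$, then $C_\Sigma(P)>P/2\ge C(P\phi)$ for every $K\ge2$.
\end{corollary}
\begin{IEEEproof}
We have $C(P)\ge P/2-P^2/4$. By concavity, $u(P)\ge P/4$ for $P\le1$. Since $P<\glb<1$, the lower bound in \eqref{eq:sum} gives $C_\Sigma(P)>P/2$.

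Next, put $R=C(P\phi)$. Taking $K$-th roots in \eqref{eq:phi} gives
\[
P\phi^2=Ke^{2R}\big(1-e^{-2R/K}\big)\le2Re^{2R}.
\]
Since $P\phi=e^{2R}-1$, it follows that
\[
P=\frac{(P\phi)^2}{P\phi^2}\ge\frac{2\sinh^2R}{R}\ge2R.
\]
\end{IEEEproof}

\section{Conclusion}
\label{sect:conclusion}
We have determined the capacity region of the symmetric two-user AWGN-BC with passive feedback to first order as the feedback noise grows, uniformly in the transmit power. The region is reached by a concatenated code that uses the feedback to decide which receiver decodes which of two codewords that were already sent. The same code gives the two-user feedback gain to within a constant factor at every noise level. The exact region at a fixed positive feedback noise level is not determined here. Neither is the exact first-order coefficient for three or more users with several feedback links.

\end{document}
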